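# Complex Lagrange Multipliers and the Length of DCA Sequences in Quadratic Minimization over Euclidean Balls and Spheres

Claude

*Autonomous unpublished manuscript*

The d.c. algorithm (DCA) for a quadratic function on a Euclidean ball or sphere of radius $r$ travels a total distance of at most $44(m+1)r$, where $m$ is the number of distinct eigenvalues of the Hessian $A$. This holds for all data, all feasible starting points and all positive parameters $\rho$ with $\rho I-A$ positive semi-definite. Examples show that linear growth cannot be avoided. Consequently, in dimension $n\ge2$ and for $\varepsilon\le 1/13$, the worst-case number of iterations before a step of length at most $\varepsilon r$ has exact order $n/\varepsilon$. The proof evaluates the Lagrangian dual function at complex multipliers.

*Keywords:* nonconvex quadratic minimization, Lagrangian duality, DCA, projected gradient method, path length.

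## 1. Introduction

Let $A$ be a real symmetric $n\times n$ matrix, $n\ge2$, with distinct eigenvalues $\mu_1<\dots<\mu_m$. Let $b\in\mathbb R^n$, $r>0$ and $f(x)=\frac12x^TAx+b^Tx$. We consider the problems

$$(Q_1)\quad \min\{f(x):\ \|x\|\le r\},$$

$$(Q_2)\quad \min\{f(x):\ \|x\|= r\}.$$

Starting from a feasible point $x^0$, the DCA of Pham Dinh Tao and Le Thi Hoai An [14] computes

$$w^k=(\rho_kI-A)x^k-b,\qquad x^{k+1}=\frac{w^k}{s_k},\qquad s_k=\begin{cases}\max\{\rho_k,\|w^k\|/r\}&\text{for }(Q_1),\\ \|w^k\|/r&\text{for }(Q_2).\end{cases}\tag{1.1}$$

We require $\rho_k\ge\mu_m$, and for $(Q_1)$ also $\rho_k>0$. If $s_k=0$ we put $x^{k+1}=x^k$. Any sequence obtained in this way is called a *DCA sequence*. For $(Q_1)$ this is the projected gradient method with step sizes $1/\rho_k$. For $(Q_2)$ with $b=0$ it is the shifted power method. We study the length and the stopping index

$$L=\sum_{k\ge0}\|x^{k+1}-x^k\|,\qquad N(\varepsilon)=\min\{k:\ \|x^{k+1}-x^k\|\le\varepsilon r\}.$$

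In [13] both problems are shown to have no duality gap, and the finiteness of their solution sets is examined with a view to the convergence of the whole DCA sequence. For $(Q_1)$ this question was taken up in [9] and settled by Tuan and Yen [15]. Finite length follows from Kurdyka–Łojasiewicz arguments ([8], [12]), and Jiang and Li [7] obtained the exponent near the solution set. The constants in these results depend on the instance.

Length bounds that do not depend on the instance are known for gradient curves of polynomials [4] and for convex problems ([10], [2]), but they grow at least exponentially with $n$. For unconstrained convex quadratics, Gupta, Balakrishnan and Ramdas [6] found the exact order $\sqrt n$. For the stopping index, the usual descent argument gives $O(\varepsilon^{-2})$ with a constant depending on the data (compare [5]). We know of no earlier bound for $L/r$ in $(Q_1)$ or $(Q_2)$ that is polynomial in $n$ and independent of the data.

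We prove that

$$L\le44(m+1)r,\qquad N(\varepsilon)\le 44(m+1)/\varepsilon .$$

No assumption is made on the solution set or on gaps in the spectrum, and the hard case is included. We also construct instances with $L$ arbitrarily close to $(n-1)\pi r/2$ and, for each $\varepsilon\le1/13$, instances with $N(\varepsilon)\ge(n-1)/(13\varepsilon)$.

Lagrangian stability represents the minimum of $f$ on the sphere as a value of the dual function. We represent *every* level of $f$ in this way, by allowing complex multipliers, and use the multiplier to bound the gradient from below on that level. Two ingredients are borrowed. The curve described by the multipliers was introduced by Biane [1] in free probability. The control of lengths by the least gradient on each level goes back to Kurdyka [8] and was developed by Bolte, Daniilidis, Ley and Mazet [3]. The new part is the estimate joining the two (Proposition 3.2 and Theorem 3.3), together with its consequences for DCA.

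Section 2 contains the examples. Section 3 establishes the upper bounds.

## 2. Examples

Replacing $x$ by $x/r$ and $b$ by $b/r$, we may take $r=1$ in all proofs.

Fix $a,\delta>0$ and number the coordinates by $i=0,\dots,n-1$. Set

$$M=\operatorname{diag}(e^{\delta i}),\qquad A=I-M,\qquad b=0,\qquad\rho_k=1.$$

Let $p(t)$ be the unit vector that is a positive multiple of $(e^{-a(i-t)^2/2})_i$, and take $x^0=p(0)$. Since $\|Mx\|\ge1$ on the unit sphere, both versions of (1.1) reduce to $x^{k+1}=Mx^k/\|Mx^k\|$. Hence

$$x^k=p(k\delta/a).\tag{2.1}$$

**Proposition 2.1.** *The following hold for both $(Q_1)$ and $(Q_2)$.*

(i) *For every $\ell<(n-1)\pi/2$ there are $a,\delta$ such that $L>\ell$ and $\|A\|\le\rho_k$.*

(ii) *If $0<\varepsilon\le1/13$, $a=1$ and $\delta=13\varepsilon$, then $N(\varepsilon)\ge(n-1)/(13\varepsilon)$. If moreover $\varepsilon\le1/(20n)$, then $\|A\|\le\rho_k$.*

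**Proof.** (i) As $a\to\infty$, $p(i)$ tends to the $i$-th coordinate vector, so the angle between $p(i)$ and $p(i+1)$ tends to $\pi/2$. Fix $a$ so that the smooth spherical curve $p([0,n-1])$ has length greater than $\ell$. By (2.1), the iterates form a polygon inscribed in the curve $p$, with mesh tending to zero as $\delta\to0$. Also $\|A\|=e^{\delta(n-1)}-1\to0$.

(ii) Let $t=k\delta<n-1$, $i=\lfloor t\rfloor$, $x=p(t)$ and $y=p(t+\delta)$. We have $|i-t|\le1$ and $|i+1-t-\delta|\le1$. Moreover $\sum_je^{-(j-s)^2}\le1+\sqrt\pi<3$ for every real $s$. Therefore $x_iy_{i+1}\ge1/(3e)$.

The distance between two unit vectors is at least the sine of their angle. By Lagrange's identity this sine dominates each $2\times2$ minor. Since $\delta\le1$, we obtain

$$\|y-x\|\ge x_iy_{i+1}-x_{i+1}y_i=(1-e^{-\delta})x_iy_{i+1}\ge\frac{1-e^{-1}}{3e}\,\delta>\frac{\delta}{13}=\varepsilon .$$

The last assertion follows from $13/20<\log2$. □

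**Remark 2.2.** For $(Q_1)$ the lower bounds on $L$ and $N(\varepsilon)$ can also be reached from $x^0=0$. Take $\rho_k=\rho\in\,]0,1]$, $A=\rho I-M$ and $b=-\rho\,p(0)$. Then $x^1=p(0)$, and afterwards $x^{k+1}$ is the normalization of $Mx^k+\rho\,p(0)$. For each fixed $k$, $x^{k+1}\to p(k\delta/a)$ as $\rho\to0$. The strict inequalities above involve only finitely many steps, so they persist for small $\rho$.

## 3. Complex multipliers and the length of DCA sequences for Problems $(Q_1)$ and $(Q_2)$

### 3.1. The dual function along a curve of complex multipliers

For complex vectors, $x^Ty$ denotes the bilinear product and $\|x\|$ the Hermitian norm. Let $b_j$ be the projection of $b$ onto $\operatorname{Ker}(A-\mu_jI)$, and let $\beta_j=\|b_j\|$. Sums over $j$ run over the indices with $\beta_j>0$. For $\lambda\in\mathbb C$ define

$$z(\lambda)=-\sum_j\frac{b_j}{\lambda+\mu_j},\qquad \phi(\lambda)=\|z(\lambda)\|,\qquad h(\lambda)=\lambda-b^Tz(\lambda)=\lambda+\sum_j\frac{\beta_j^2}{\lambda+\mu_j},$$

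with $\phi=+\infty$ at the poles. For real $\lambda>-\mu_1$, $-h/2$ is the dual function of $(Q_2)$ and $\phi$ is the secular function of [13]. Away from the poles,

$$(A+\lambda I)z=-b,\qquad h'=1-z^Tz,\qquad \operatorname{Im}h=(1-\phi^2)\operatorname{Im}\lambda .\tag{3.1}$$

Following [1], we put, for $u\in\mathbb R$,

$$v(u)=\inf\{v>0:\ \phi(u+iv)\le1\},\qquad\lambda(u)=u+iv(u),\qquad\tau(u)=-\tfrac12h(\lambda(u)).$$

We also define

$$U=\{u\in\mathbb R:\phi(u)>1\},\qquad F=\{u\in\mathbb R:\phi(u)=1\}\cup\{-\mu_1,\dots,-\mu_m\}.$$

On the real line $\phi^2$ is a rational function vanishing at infinity. Hence $F$ is finite, and $U$ is a finite union of bounded open intervals. Below, $z,z',h',h''$ are evaluated at $\lambda(u)$, and their primes denote derivatives in $\lambda$.

**Proposition 3.1.**

(i) *The function $v$ is continuous. It is positive and smooth on $U$, and zero elsewhere. Moreover $\phi(\lambda(u))\le1$, with equality on $U$.*

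(ii) *On $U$ one has*

$$\operatorname{Re}h'=2v^2\|z'\|^2>0,\qquad|h'-ivh''|\le2\operatorname{Re}h'.\tag{3.2}$$

*Writing $h'=Re^{i\gamma}$ with $R>0$ and $|\gamma|<\pi/2$, one has $\lambda'(u)=e^{-i\gamma}/\cos\gamma$. At both ends of each component of $U$, $h'$ tends to $0$.*

(iii) *$\tau$ is a decreasing homeomorphism of $\mathbb R$, smooth outside $F$.*

(iv) $\displaystyle\int_{\mathbb R}\|z'\|\,du\le4m$.

**Proof.** If $b=0$, then $v=0$ and $\tau(u)=-u/2$, and everything is clear. Let $b\ne0$.

(i) The function $v\mapsto\phi(u+iv)$ decreases strictly from $\phi(u)$ to $0$, with negative derivative for $v>0$. For $c>0$, the conditions $v(u)>c$ and $v(u)<c$ are equivalent to the open conditions $\phi(u+ic)>1$ and $\phi(u+ic)<1$. So $v$ is continuous. Smoothness on $U$ follows from the implicit function theorem, and the other assertions follow from the definition. In particular the curve $\lambda(u)$ avoids the poles.

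(ii) Put $\omega_j=\beta_j^2/|\lambda+\mu_j|^2$ and $q_j=2iv/(\lambda+\mu_j)$. Then $\sum\omega_j=1$ and $1-q_j=(\bar\lambda+\mu_j)/(\lambda+\mu_j)$. It follows that

$$h'=\sum_j\omega_jq_j,\qquad ivh''=\sum_j\omega_jq_j(1-q_j).$$

Since $|1-q_j|=1$, we have $2\operatorname{Re}q_j=|q_j|^2$. Thus

$$2\operatorname{Re}h'=\sum_j\omega_j|q_j|^2=4v^2\|z'\|^2,\qquad h'-ivh''=\sum_j\omega_jq_j^2,$$

which proves (3.2).

By (3.1) and (i), $h(\lambda(u))$ is real for all $u$. So $h'\lambda'(u)$ is real, while $\operatorname{Re}\lambda'(u)=1$. This gives the formula for $\lambda'(u)$. At an endpoint of a component, $v=0$ and $\phi=1$, so $h'=1-\phi^2=0$.

(iii) The function $\tau$ is real and continuous, and $\tau(u)\sim-u/2$ as $|u|\to\infty$. Outside $F$, the derivative $-2\tau'$ equals $R/\cos\gamma$ on $U$ and $1-\phi^2$ off $U$. Both are positive.

(iv) From $\phi(\lambda(u))\le1$ we get $|\lambda(u)+\mu_j|\ge\beta_j$. Hence

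$$\|z'\|\le\sum_j\frac{\beta_j}{|\lambda(u)+\mu_j|^2}\le\sum_j\frac{\beta_j}{\max\{\beta_j^2,(u+\mu_j)^2\}}.$$

Each term on the right has integral $4$. □

### 3.2. The least gradient on a level set of $(Q_2)$

Let $S$ be the unit sphere. The gradient of $f|_S$ at $x$ is $G(x)=Ax+b+\nu x$, where $\nu\in\mathbb R$ is determined by $x^TG(x)=0$. Define

$$\sigma(t)=\min\{\|G(x)\|:\ x\in S,\ f(x)=t\},$$

with $\sigma(t)=+\infty$ if the level set is empty. By compactness $\sigma$ is lower semicontinuous.

**Proposition 3.2.** *Let $u\notin F$, let $x\in S$ satisfy $f(x)=\tau(u)$, and put $G=G(x)$.*

(i) *If $u\in U$, then $\|G\|\ge v\sqrt{|h'|/8}$.*

(ii) *If $u\notin U$, then $-\mu_{j+1}<u<-\mu_j$ for some $j\in\{1,\dots,m-1\}$, and*

$$0<h'(u)\le(2V+W)\|G\|,$$

*where*

$$V=\|z'\|+\Big|\frac{d}{du}\sqrt{h'(u)}\Big|,\qquad W=\frac1{\sqrt{(u+\mu_{j+1})(-u-\mu_j)}}.$$

**Proof.** Write $\lambda=\lambda(u)$ and set

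$$B=A+\lambda I,\qquad\xi=x-z,\qquad\kappa=\lambda-\nu,\qquad\alpha=\xi^Tx.$$

By (3.1) and the choice of the level,

$$B\xi=G+\kappa x,\qquad\xi^TB\xi=2f(x)+h(\lambda)=0.\tag{3.3}$$

Combining these two equations, and expanding $h'=x^Tx-z^Tz$, we obtain

$$\xi^TG=-\kappa\alpha,\qquad h'=2\alpha-\xi^T\xi=\xi^T\xi+2z^T\xi.\tag{3.4}$$

(i) Here $\|z\|=\|x\|=1$, so $\|\xi\|^2=2\operatorname{Re}\alpha\le2|\alpha|$. By (3.4),

$$0<|h'|\le4|\alpha|,\qquad|\kappa||\alpha|\le\sqrt{2|\alpha|}\,\|G\|.$$

Since $\nu$ is real, $|\kappa|\ge v$. Therefore $\|G\|\ge v\sqrt{|\alpha|/2}\ge v\sqrt{|h'|/8}$.

(ii) Now all quantities are real, $B$ is invertible, and $h'=1-\|z\|^2>0$. In particular $\xi\ne0$. By (3.3), $B$ is indefinite, which gives the index $j$.

The matrix $(A-\mu_jI)(A-\mu_{j+1}I)$ is positive semi-definite. Writing it as a polynomial in $B$ and using $\xi^TB\xi=0$, we get

$$\|\xi\|\le W\|B\xi\|.\tag{3.5}$$

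Put $\eta=G+\kappa\xi$. By (3.3) and (3.4),

$$B\xi=\eta+\kappa z,\qquad\|\eta\|^2=\|G\|^2-\kappa^2(2\alpha-\|\xi\|^2)=\|G\|^2-\kappa^2h'.$$

The Cauchy–Schwarz inequality then gives

$$\|B\xi\|\le\|\eta\|+|\kappa|\,\|z\|\le\|G\|\sqrt{1+\|z\|^2/h'}=\|G\|/\sqrt{h'}.\tag{3.6}$$

Next, $z'=-B^{-1}z$ and $\frac d{du}\sqrt{h'}=-z^Tz'/\sqrt{h'}$. Since $\|\eta\|\le\|G\|$ and $|\kappa|\sqrt{h'}\le\|G\|$, it follows that

$$|z^T\xi|=|z'^T(\eta+\kappa z)|\le V\|G\|.\tag{3.7}$$

Insert (3.5)–(3.7) into the last expression for $h'$ in (3.4), and multiply by $h'$. The result is

$$h'^2\le W^2\|G\|^2+2V\|G\|h'.$$

Hence $h'\le\big(V+\sqrt{V^2+W^2}\big)\|G\|\le(2V+W)\|G\|$. □

In particular, all critical values of $f|_S$ lie in the finite set $\tau(F)$. We now come to the main estimate.

**Theorem 3.3.** *For all $A$ and $b$ (with $r=1$),*

$$\int_{\mathbb R}\frac{dt}{\sigma(t)}\le40m+\Big(2+\frac\pi2\Big)(m-1).$$

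*If $b=0$, the integral is at most $(m-1)\pi/2$.*

**Proof.** By Proposition 3.1(iii), the integral equals $\int|\tau'(u)|\,du/\sigma(\tau(u))$, taken over $\mathbb R\setminus F$. We split it into two parts.

*Case 1: $u\notin U$.* Here $|\tau'|=h'/2$. By Proposition 3.2(ii), the integrand vanishes outside the $m-1$ intervals $]-\mu_{j+1},-\mu_j[$, and inside them it is at most $V+W/2$.

The integral of $W$ over each interval is $\pi$. The function $\phi^2=\sum\beta_j^2/(u+\mu_j)^2$ is convex on each interval (compare [13, Proposition 3.12]). So the points with $\phi<1$ form a subinterval, on which $h'=1-\phi^2$ is concave with values in $]0,1]$. The total variation of $\sqrt{h'}$ there is at most $2$. Thus

$$\int_{\mathbb R\setminus U}\frac{|\tau'|}{\sigma(\tau)}\,du\le\int_{\mathbb R\setminus U}\|z'\|\,du+\Big(2+\frac\pi2\Big)(m-1).\tag{3.8}$$

If $b=0$, then $U$ is empty and $V=0$, which proves the second assertion.

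*Case 2: $u\in U$.* Fix a component $J$ of $U$. With $h'=Re^{i\gamma}$ as above, put $c=\cos\gamma$ and introduce the parameter $s$ by

$$ds=\frac{|\lambda'(u)|}{v}\,du=\frac{du}{vc}.$$

We have $|\tau'|=R/(2c)$. Proposition 3.2(i) and the identity $Rc=2v^2\|z'\|^2$ from (3.2) give, respectively,

$$\frac{|\tau'|}{\sigma(\tau)}\,du\le\sqrt2\,\sqrt R\,ds,\qquad \sqrt R\,c^{3/2}\,ds=\sqrt2\,\|z'\|\,du.\tag{3.9}$$

These two expressions differ by a factor of order $c^{3/2}$, which may be arbitrarily small. We show that the discrepancy is absorbed by an exact derivative.

Let $E=h'-ivh''$, so that $|E|\le2Rc$ by (3.2). Since $d\lambda/ds=ve^{-i\gamma}$,

$$\frac{dh'}{ds}=vh''e^{-i\gamma}=-iR+iEe^{-i\gamma}.$$

For the principal square root $\sqrt{h'}=\sqrt R\,e^{i\gamma/2}$, this yields

$$\frac d{ds}\operatorname{Im}\sqrt{h'}\le-\frac{\sqrt R}2\cos\frac\gamma2+\frac{|E|}{2\sqrt R}\le\sqrt R\Big(c-\frac1{2\sqrt2}\Big).\tag{3.10}$$

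By the arithmetic–geometric mean inequality,

$$\tfrac52c^{3/2}+\tfrac52c^{3/2}+\tfrac12\ge3\big(\tfrac{25}8\big)^{1/3}c\ge3\sqrt2\,c.$$

Equivalently, $1\le5c^{3/2}-3\sqrt2\big(c-\frac1{2\sqrt2}\big)$. Multiplying by $\sqrt R$ and using (3.10), we obtain

$$\sqrt R\le5\sqrt R\,c^{3/2}-3\sqrt2\,\frac d{ds}\operatorname{Im}\sqrt{h'}.$$

Integrate this over compact intervals exhausting $J$. The boundary terms tend to zero by Proposition 3.1(ii). In view of (3.9),

$$\int_J\frac{|\tau'|}{\sigma(\tau)}\,du\le10\int_J\|z'\|\,du.\tag{3.11}$$

Sum (3.11) over the components of $U$, add (3.8), and apply Proposition 3.1(iv). □

### 3.3. Length of DCA sequences for $(Q_1)$ and $(Q_2)$

The first proposition is a standard argument (compare [3]). Local maximizers have to be excluded from it.

**Proposition 3.4.** *Let $y\in S$ and $t_1=f(y)<t_2\le\max_Sf$. Assume that no local maximizer of $f|_S$ has its value in $[t_1,t_2[$. Then there is $p\in S$ with*

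$$f(p)=t_2,\qquad\|p-y\|\le\int_{t_1}^{t_2}\frac{dt}{\sigma(t)}.$$

**Proof.** There are finitely many critical values. By subdividing and using the triangle inequality, we may assume that none lies in $]t_1,t_2[$.

As $y$ is not a local maximizer, there are points $q\in S$ arbitrarily close to $y$ with $t_1<f(q)<t_2$. Solve $\dot p=G(p)/\|G(p)\|^2$ on $S$, starting from $q$ at time $f(q)$. Then $f(p(t))=t$, and by compactness the solution exists for $f(q)\le t<t_2$. Its speed is at most $1/\sigma(t)$, which is integrable by Theorem 3.3. It therefore converges to a point of level $t_2$ whose distance from $y$ is at most $\|q-y\|+\int_{t_1}^{t_2}dt/\sigma$. Let $q\to y$ and use the compactness of the level set. □

To treat $(Q_1)$ we use a slack variable. For $\tilde p=(p,p_{n+1})$ on the unit sphere $\tilde S$ of $\mathbb R^{n+1}$, put $\tilde f(\tilde p)=f(p)$. The Hessian $\operatorname{diag}(A,0)$ of $\tilde f$ has at most $m+1$ distinct eigenvalues. A point $y$ of the ball is lifted to $\tilde y=(y,\sqrt{1-\|y\|^2})$. For $(Q_2)$ we simply put $\tilde S=S$, $\tilde f=f$, $\tilde p=p$ and $\tilde y=y$.

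The next proposition is a form of the familiar fact that an explicit step, read backwards, is a proximal step for $-f$.

**Proposition 3.5.** *Let $x=x^k$ and $y=x^{k+1}\ne x$ be consecutive terms of a DCA sequence for $(Q_1)$ or $(Q_2)$. Then $s_k>0$ and*

$$\tilde f(\tilde p)-f(x)\le\frac{s_k}2\big(\|\tilde p-\tilde y\|^2-\|x-y\|^2\big)\qquad\text{for all }\tilde p\in\tilde S.\tag{3.12}$$

*In particular $f(y)<f(x)$, and $\|x-y\|\le\|\tilde p-\tilde y\|$ whenever $\tilde f(\tilde p)=f(x)$.*

**Proof.** Write $s=s_k$, $\rho=\rho_k$ and $M=\rho I-A$. Since $y\neq x$, we have $s>0$ and $Mx-b=sy$. Expanding $f$ about $x$ gives

$$2f(p)-2f(x)=s\big(\|p-y\|^2-\|x-y\|^2\big)+(s-\rho)\big(\|x\|^2-\|p\|^2\big)-(p-x)^TM(p-x).\tag{3.13}$$

The matrix $M$ is positive semi-definite. For $(Q_2)$ the middle term vanishes. For $(Q_1)$ we have $0\le s-\rho\le s$, and either $s=\rho$ or $\tilde y_{n+1}=0$. So the middle term is at most

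$$(s-\rho)p_{n+1}^2\le s\,(p_{n+1}-\tilde y_{n+1})^2.$$

This proves (3.12). Taking $\tilde p=\tilde y$ gives $f(y)<f(x)$, and the last assertion is immediate. □

We shall use a theorem of Martínez [11], also stated in [13, Theorem 3.17]. A quadratic function has at most one local-nonglobal minimizer on a Euclidean sphere centred at the origin, and it has none if its linear term vanishes. By a change of sign, the same holds for maximizers.

**Theorem 3.6.** *For every $r>0$, every DCA sequence satisfies*

(i) $L\le44(m+1)r$ *for $(Q_1)$,*

(ii) $L\le44mr$ *for $(Q_2)$,*

(iii) $L\le(m-1)\pi r/2$ *for $(Q_2)$ with $b=0$.*

**Proof.** Take $r=1$ and discard the steps of length zero. By Proposition 3.5, the intervals $I_k=[f(x^{k+1}),f(x^k)[$ are nonempty and pairwise disjoint. None of them contains $\max_{\tilde S}\tilde f$. By the theorem of Martínez, at most one of them contains the value of a local maximizer of $\tilde f$ on $\tilde S$. The corresponding step has length at most $2$.

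Let $\tilde\sigma$ be the function $\sigma$ associated with $\tilde f$. For every other step, Propositions 3.4 and 3.5 give

$$\|x^{k+1}-x^k\|\le\int_{I_k}\frac{dt}{\tilde\sigma(t)}.$$

Let $\tilde m$ be the number of distinct eigenvalues of the Hessian of $\tilde f$. Summing over $k$ and applying Theorem 3.3, we obtain

$$L\le2+40\tilde m+\Big(2+\frac\pi2\Big)(\tilde m-1)\le44\tilde m.$$

This proves (i) and (ii). In case (iii) there is no exceptional step, and we use the second assertion of Theorem 3.3. □

### 3.4. More on the worst-case behaviour of DCA

For either problem, let $L_n$ and $N_n(\varepsilon)$ be the suprema of $L/r$ and $N(\varepsilon)$ over all instances in $\mathbb R^n$ and all their DCA sequences.

**Corollary 3.7.** *For $n\ge2$ and $0<\varepsilon\le1/13$,*

$$\frac\pi2(n-1)\le L_n\le44(n+1),\qquad\frac{n-1}{13\,\varepsilon}\le N_n(\varepsilon)\le\frac{44(n+1)}\varepsilon.$$

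*For $(Q_2)$ restricted to $b=0$, the supremum of $L/r$ is exactly $(n-1)\pi/2$.*

**Proof.** Each of the first $N(\varepsilon)$ steps is longer than $\varepsilon r$, so $N(\varepsilon)\le L/(\varepsilon r)$. Now combine Theorem 3.6 with Proposition 2.1. □

**Remark 3.8.** For $(Q_1)$, longer steps can be allowed. Suppose only that $\rho_k>0$ and $(1+\theta)\rho_k\ge\mu_m$, where $0\le\theta<1$. Put $D=\|\tilde p-\tilde y\|$ and $d=\|x-y\|$. Then $-(p-x)^TM(p-x)\le\theta s(D+d)^2$ in (3.13), so (3.12) becomes

$$\tilde f(\tilde p)-f(x)\le\frac s2(D+d)\big((1+\theta)D-(1-\theta)d\big).$$

The proof of Theorem 3.6 now gives

$$L\le44\,\frac{1+\theta}{1-\theta}\,(m+1)r.$$

The dependence on $\theta$ is necessary. For $A=I$, $b=0$, $\rho_k=1/(1+\theta)$ and $\|x^0\|=r$, one has $x^{k+1}=-\theta x^k$ and $L=r(1+\theta)/(1-\theta)$.

## Conclusion

The convergence of DCA on Euclidean balls and spheres admits a quantitative form that is independent of the data. The worst-case length is of order $nr$, and the worst-case stopping index is of order $n/\varepsilon$ for $\varepsilon\le1/13$. The examples of Section 2 show that neither order can be lowered. These results concern the iterates, and they do not assert that the limit is a global solution.

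Two questions remain open. We have not determined the best constant when $b\ne0$. We also do not know whether the order of $L/r$ drops to $\sqrt n$ for $(Q_1)$ with $A$ positive semi-definite.
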